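# A Polynomial-Time Approximation Scheme for Minimax Cauchy Regression on Every Design

Claude

*Autonomous unpublished manuscript*

***Abstract*— Cauchy regression (CR) is meant for large data sets with very heavy-tailed noise, but its likelihood is not log-concave and its optimal predictor is a high-dimensional integral. We show that the optimal risk can nevertheless be approached in polynomial time. Suppose that the noise is independent Cauchy noise with a known scale. For every rational design matrix and every ε > 0, we compute predictions at the design points whose expected Cauchy loss is within an additive ε of the minimax value. The expected running time is C(ε) times a fixed polynomial in the size of the design. Nothing is assumed about the dimension, the leverages, the conditioning or the size of the coefficients. For the truncated Cauchy loss, the same guarantee holds at a new test point, under every distribution of rational covariates. The proof combines a conservation law for sample weights with an analysis of Huber regression that covers outliers of all magnitudes at once.**

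***Index Terms*— Cauchy regression, generalization error, minimax risk, approximation scheme, score function.**

## I. Introduction

Large data sets often have almost as many features as observations, features that depend on each other in uncontrolled ways, and occasional errors of enormous size. A regression method for such data should tolerate these errors, run in reasonable time and waste no information.

Cauchy regression addresses the first requirement. It is based on the model

$$y_i=\langle w,x_i\rangle+\sigma\xi_i,\qquad i=1,\dots,n, \tag{1}$$

where the $\xi_i$ are independent with density $p(x)=1/(\pi(1+x^2))$, and on the loss $\ln(1+r^2/\sigma^2)$ for a residual $r$. Mizera and Müller [1] showed that a suitably tuned version has the largest possible breakdown point. Liu and Tao [2] compared it with least squares (LS) and least absolute deviation (LAD) as sample-weighted procedures, and bounded the difference between its empirical and expected risks.

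Those bounds require bounded covariates, coefficients and responses, so they exclude model (1) itself. They also leave the other two requirements open. The best predictor in (1) is the Pitman rule [3], [4], which integrates over a posterior distribution that may have many modes. We ask whether an efficient algorithm can match it.

Earlier results are of two kinds.

- **Exact risks for random designs.** Convex M-estimators are analyzed in [5], [6], [7]. Message passing for the Cauchy loss on rotationally invariant designs is analyzed in [8]. Closest to our question, Barbier et al. [9] computed the Bayes risk for designs with independent entries. They showed that message passing attains it in some models and not in others.
- **Rates under weak assumptions.** Results such as [10], [11] determine the error up to constant factors. When the dimension is proportional to $n$, a constant factor is a gap in risk that does not vanish. Convex losses lose such a factor under Cauchy noise even in fixed dimension [12].

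We prove that the minimax risk of CR can be approached within any fixed additive error in polynomial time, **for every design**. We know of no earlier guarantee of this kind for Cauchy noise.

Several ingredients have precedents. Our conservation law is a de Bruijn identity for a stable law [13], [14]. We learn a score function, as in score matching [15], and use the potential argument behind multicalibration [16]. The preprocessing is a one-sided form of Forster's scaling [17], which was applied to robust regression in [18]. Our dual certificate draws on the golfing scheme [19] and on the freezing of constraints in discrepancy theory [20]. The main new steps are Lemmas 5 and 6.

Section II introduces the sample weights and the algorithm. Section III states the risk bounds, and Section IV discusses the scale parameter. Section V contains the proofs, and Section VI concludes.

## II. Comparing the sample weights of LS, LAD and CR

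Dividing the responses by $\sigma$, we take $\sigma=1$. We write $|\cdot|$ for the Euclidean norm and $\|Z\|^2=E|Z|^2$. The letter $C$ without arguments or subscripts denotes an absolute constant.

Let $X$ have rows $x_i$. Let $W\subseteq\mathbb R^n$ be the orthogonal complement of its column space, $m=\dim W$, and $P$ the orthogonal projection onto $W$. Put

$$h_i=Pe_i,\qquad \ell_i=|h_i|,\qquad u=Py=P\xi .$$

The LS residual $u$ has a smooth positive density $q$ on $W$, which does not depend on $w$. Define the *likelihood ratios*

$$\rho_i(u,J)=\frac{q(u+Jh_i)}{q(u)}=E\left[\frac{p(\xi_i+J)}{p(\xi_i)}\,\Big|\,u\right]. \tag{2}$$

With $g_i=p'(\xi_i)/p(\xi_i)\in[-1,1]$, the *score* is

$$s(u)=\nabla\ln q(u)=E[g\mid u]\in\mathcal B,\qquad \mathcal B=W\cap[-1,1]^n .$$

LS distributes the $m$ residual degrees of freedom among the samples as $\sum_i\ell_i^2=m$. A vertex solution of LAD assigns them to $m$ nonzero residuals. For CR the appropriate weights are

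$$\Lambda_i=\int\kappa_i(J)\,\nu(dJ),\qquad \kappa_i(J)=-E\ln\rho_i(u,J),\qquad \nu(dJ)=\frac{dJ}{\pi J^2}.$$

Thus $\Lambda_i$ measures how visible an error in the $i$th response is, averaged over its size.

**Lemma 1:** For every design, $\sum_i\Lambda_i=m$ and $\Lambda_i\le C\ell_i^{1/3}$.

We know the total of these weights without knowing $q$. Any approximation to the score that accounts for nearly the whole total must therefore be nearly correct. The following algorithm constructs one. Its parameters $\theta,M,\eta,\delta,N,k_*$ depend only on the required accuracy.

**Step 1 (reweighting).** Delete some rows and downweight others so that $\ell_i^2\ge\theta$ for every remaining row. Lemma 4 gives the procedure. Steps 2 and 3 refer to the reweighted model.

**Step 2 (correction).** Let $v(u)$ be the Euclidean projection of $u$ onto

$$\mathcal K=\{v\in W:\ |v_i|\le M\ell_i\text{ for all }i\}.$$

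This is the vector of clipped residuals of a Huber regression. Put $t=M^{5/6}$ and $\omega_i(J)=\min(J,M/\ell_i)/(\pi J^2)$ for $J>0$. For a candidate score $b:W\to\mathcal B$, define

$$\varphi_i(u,J)=\int_0^J b_i(u+rh_i)\,dr, \tag{3}$$

$$f^b_i(u)=v_i(u-tb(u))+tb_i(u)+\int_0^{M^2}\omega_i(J)\left(e^{\varphi_i(u,J)}-e^{\varphi_i(u,-J)}\right)dJ. \tag{4}$$

**Step 3 (recursion).** Set $b_0=0$. To evaluate $b_{k+1}(u)$, draw independent vectors $\zeta^1,\dots,\zeta^N$ of standard Cauchy variables. Using fresh randomness in each call, compute

$$B^l=b_k\left(\frac{u+\delta P\zeta^l}{1+\delta}\right),\qquad \hat b=\frac1N\sum_lB^l,\qquad \hat\beta_i(r)=\frac1N\sum_lB_i^l\,\frac{p(\zeta_i^l-r/\delta)}{p(\zeta_i^l)},$$

and clip $\hat\beta_i(r)$ to $[-1,1]$. Form $\hat f$ from (3) and (4), with $\hat b$ in place of $b(u)$ and $\hat\beta_i(r)$ in place of $b_i(u+rh_i)$. Let $b_{k+1}(u)$ be the projection of $\hat b-\eta\hat f$ onto $\mathcal B$.

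**Output.** Draw $k$ uniformly from $\{0,\dots,k_*-1\}$, compute the functions $\hat\beta_i$ from $b_k$, and return $\hat\rho_i(J)=\exp\int_0^J\hat\beta_i(r)\,dr$. For rows changed in Step 1, return $\hat\rho_i=1$.

## III. Generalization error bounds

Throughout, $X$ has rational entries. Arithmetic operations, elementary functions and draws of random numbers have unit cost.

**Definition 1 (Efficiency):** A procedure is *efficient* if its expected running time is at most a constant, depending only on its accuracy and truncation parameters, times a fixed polynomial in the bit length of $X$.

**Definition 2 (Expected risk):** Let $y'$ be a fresh response vector from (1) at the same design. The expected risk of a possibly randomized rule $\hat y=\hat y(X,y)\in\mathbb R^n$ is

$$R(\hat y,w)=\frac1n\sum_{i=1}^nE\ln\left(1+\frac{(y_i'-\hat y_i)^2}{\sigma^2}\right).$$

The first bound rests on the accuracy of the computed likelihood ratios.

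**Lemma 2:** For every $A\ge1$ and $\varepsilon>0$, the parameters can be chosen so that the algorithm is efficient and, for every design,

$$\frac1n\sum_{i=1}^n\int_{-A}^AE\left|\hat\rho_i(J)-\rho_i(u,J)\right|dJ\le\varepsilon .$$

**Theorem 1:** In model (1) with known $\sigma$, for every $\varepsilon>0$ there is an efficient rule $\hat y$ such that, for all $n$, $d$ and $X\in\mathbb Q^{n\times d}$,

$$\sup_{w\in\mathbb R^d}R(\hat y,w)\le\inf_{\tilde y}\ \sup_{w\in\mathbb R^d}R(\tilde y,w)+\varepsilon .$$

The infimum is over all rules, with no restriction on their running time.

The competitors include the Pitman rule and the global minimizer of the Cauchy objective. Neither our predictions nor those of the competitors need have the form $X\hat w$.

The second bound concerns a point whose response has never been observed.

**Definition 3 (Test risk):** Let $x_1,\dots,x_n$ be i.i.d. from a distribution $\mathcal D$ on $\mathbb Q^d$, independently of the noise. A rule sees the first $n-1$ pairs and $x_n$, and predicts $y_n$. For $\tau>0$, its test risk is

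$$R_{\mathcal D,\tau}(\hat y,w)=E\min\left\{\tau,\ \ln\left(1+\frac{(y_n-\hat y)^2}{\sigma^2}\right)\right\}.$$

To apply Lemma 2 here, we need a rough substitute for the missing response. A prediction of $y_i$ is *equivariant* if adding $Xw'$ to the responses adds $\langle w',x_i\rangle$ to it.

**Lemma 3:** For every $\alpha>0$ there are a number $A(\alpha)\ge 1$ and an efficient procedure with the following property. It selects a set $U$ of rows using only $X$. For $i\in U$, it computes an equivariant prediction $r_i$ without using $y_i$. With $\sigma=1$,

$$\sum_{i\notin U}\Lambda_i\le\alpha n,\qquad \sum_{i\in U}\Pr\{|r_i-y_i|>A(\alpha)\}\le\alpha n .$$

**Theorem 2:** In model (1) with known $\sigma$, for all $\varepsilon,\tau>0$ there is an efficient rule $\hat y$, not depending on $\mathcal D$, such that for all $n$, $d$ and $\mathcal D$,

$$\sup_{w}R_{\mathcal D,\tau}(\hat y,w)\le\inf_{\tilde y}\ \sup_wR_{\mathcal D,\tau}(\tilde y,w)+\varepsilon .$$

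The competing rules may know $\mathcal D$ and have unlimited running time.

All proofs are in Section V.

## IV. The scale parameter

The bounds of [2] deteriorate as $\sigma$ decreases. In Theorems 1 and 2, neither the error nor the running time depends on $\sigma$, so the signal-to-noise ratio may be arbitrarily large.

Scale enters the proof in two ways. First, increasing $\sigma$ has the same effect on the law of $u$ as adding independent Cauchy noise. Comparing these two descriptions gives Lemma 1.

Second, a Cauchy variable is a sum of jumps with intensity $\nu$, and the jumps in each dyadic range of sizes have the same expected total magnitude. No truncation therefore leaves a remainder that is small in $\ell_1$ or $\ell_2$. A dense design also spreads one large jump over all the LS residuals. Lemma 5 shows that a single Huber regression nevertheless behaves almost as if it had clipped every jump separately. Lemma 6 shows that the remaining error is small enough for the conservation law to be used.

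## V. Proof

### A. Auxiliary Results

Direct calculation gives

$$\frac{p(x+J)}{p(x)}\le2+2J^2,\qquad E\frac{p(\xi_i+J)^2}{p(\xi_i)^2}=1+\frac{J^2}2,\qquad Eg_i^2=\frac12, \tag{5}$$

and $E\ln(c^2+(a+\xi_i)^2)=\ln((c+1)^2+a^2)$ for $c>0$.

The Kullback–Leibler divergence between Cauchy laws with scales $1$ and $c$ and centers $J$ apart is $\ln\frac{(1+c)^2+J^2}{4c}$ [21]. By symmetry and data processing, $\kappa_i$ is even and $0\le\kappa_i(J)\le\ln(1+J^2/4)$.

**Theorem 3** (Lévy–Itô representation and Mecke formula [22], [23])**:** Let $\mathcal N$ be a Poisson process of pairs $(i,J)$ with intensity $\nu$ for each $i$. The sum of $Je_i$ over its points with $|J|>c$ converges almost surely, as $c\downarrow0$, to a vector distributed as $\xi$. For nonnegative or absolutely integrable $F$,

$$E\sum_{(i,J)\in\mathcal N}F(i,J,\mathcal N)=\sum_i\int EF(i,J,\mathcal N\cup\{(i,J)\})\,\nu(dJ).$$

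**Theorem 4** (Wiener [24])**:** If the Fourier transform of $p\in L^1(\mathbb R)$ has no zeros, then the functions $\int\chi(J)p(\cdot+J)\,dJ$, with $\chi$ continuous and compactly supported, are dense in $L^1(\mathbb R)$.

We also use polynomial-time algorithms for submodular minimization and convex quadratic programming [25].

### B. Proof of Lemma 1 and the Reweighting Step

**Proof of Lemma 1.** Let $F=\ln q$ and $a(c)=EF(cu)$. The divergence of the law of $cu$ from $q$ is

$$a(1)-m\ln c-a(c).$$

It lies between $0$ and $n\ln\frac{(1+c)^2}{4c}=O((c-1)^2)$. Hence $a'(1)=-m$.

On the other hand, $(1+\delta)u$ has the law of $u+\delta\sum_i\zeta_ih_i$, with independent standard Cauchy $\zeta_i$. Add these terms one at a time. The $i$th changes the mean of $F$ by

$$\delta\int E\left[F(u'+Jh_i)+F(u'-Jh_i)-2F(u')\right]\frac{dJ}{2\pi(\delta^2+J^2)},$$

where $u'\to u$ as $\delta\to0$. By (2), (5) and the boundedness of $p''/p$, the bracket is at most $C\min\{J^2,\ln(2+J^2)\}$ in absolute value. Dominated convergence gives $a'(1)=-\sum_i\Lambda_i$.

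For the second claim, $Es_i=0$ and $Es_i^2\le E\langle g,h_i\rangle^2=\ell_i^2/2$. By (5),

$$|Es_i(u+rh_i)|=|E[s_i(u)(\rho_i(u,-r)-1)]|\le\ell_i|r|/2 .$$

Thus $\kappa_i(J)\le\ell_iJ^2/4$. Use this bound for $|J|\le\ell_i^{-2/3}$ and $\kappa_i(J)\le\ln(1+J^2/4)$ elsewhere. ∎

To *downweight* row $i$ by $\sigma_i\ge1$ means to add independent Cauchy noise of scale $\sigma_i-1$ to $y_i$, and then divide $(x_i,y_i)$ by $\sigma_i$. The result is again model (1) with unit scale. Primes denote quantities of the new model.

**Lemma 4:** For rational $\theta\in(0,1/4)$, one can efficiently delete and downweight rows, using only $X$, so that $(\ell_i')^2\ge\theta$ for all remaining rows. The set $U$ of untouched rows satisfies $\kappa_i'\le\kappa_i$ for $i\in U$, and

$$\sum_{i\in U}(\Lambda_i-\Lambda_i')+\sum_{i\notin U}\Lambda_i\le C\theta^{1/6}n. \tag{6}$$

**Proof.** Let $r(I)=\dim\operatorname{span}\{h_i:i\in I\}$. Delete a set $I$ that minimizes the submodular function $r(I)-4\theta|I|$. This lowers $m$ by $r(I)\le4\theta n$.

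Take an integer matrix of polynomial bit length whose rows form a basis of the new residual space, and call its columns $c_i$. By minimality of $I$, any set $S$ of these columns has rank

$$r(I\cup S)-r(I)\ge4\theta|S|. \tag{7}$$

After downweighting, $(\ell_i')^2=\sigma_i^2c_i^T\Sigma^{-1}c_i$, where $\Sigma=\sum_i\sigma_i^2c_ic_i^T$. Start with all $\sigma_i=1$, and double some $\sigma_i$ whenever $(\ell_i')^2<\theta$. A doubling multiplies $\det\Sigma$ by at most $1+3\theta$. It leaves $(\ell_i')^2\le4\theta$ and increases no other $\ell_j'$.

After $k$ doublings, choose a basis $S_0$ greedily in decreasing order of $\sigma_i$. Applying (7) to the sets $\{i:\sigma_i\ge2^l\}$ gives $\sum_{i\in S_0}\log_2\sigma_i\ge4\theta k$. By Cauchy–Binet and integrality,

$$4^{4\theta k}\le\det\Sigma\le e^{3\theta k}\det\Sigma_{\rm initial}.$$

So the process stops after polynomially many steps.

For $i\in U$, data processing gives $\kappa_i'\le\kappa_i$. By Lemma 1 in both models, the left side of (6) equals $r(I)$ plus the sum of $\Lambda_i'$ over downweighted rows. Each of these terms is at most $C\theta^{1/6}$. ∎

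### C. Huber Regression Clips the Jumps

In this subsection and the next, assume $\ell_i^2\ge\theta$ for all $i$. Assume also that $M$ exceeds $1/\theta$ and a sufficiently large absolute constant. The unit vectors $\hat h_i=h_i/\ell_i$ satisfy

$$\sum_i\hat h_i\hat h_i^T\preceq\theta^{-1}P,\qquad \mathcal K=\{v\in W:|\langle v,\hat h_i\rangle|\le M\text{ for all }i\}. \tag{8}$$

Let $\Pi_S$ be the projection onto $\operatorname{span}\{h_j:j\in S\}$.

Represent $\xi$ as in Theorem 3, and give the jump $(i,J)$ the normalized size $z=\ell_iJ$. These sizes have intensity $\ell_i\nu\le\nu$, and $u=\sum z\hat h_i$. Define

$$v^0=\sum\operatorname{clip}(z)\,\hat h_i,\qquad \operatorname{clip}(z)=\max(-M,\min(z,M)),$$

where the sums run over the jumps. Then $\|v^0\|^2\le4Mn/\pi$. For $v^*\in\mathcal K$, let

$$\Gamma(v^*)=\tfrac12|v^0-v^*|^2+\sum(|z|-M)_+\left(M-\operatorname{sgn}(z)\langle v^*,\hat h_i\rangle\right). \tag{9}$$

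All terms are nonnegative. Put $G(x)=\max_{v\in\mathcal K}\{\langle v,x\rangle-|v|^2/2\}$, so that $\nabla G(x)=v(x)$. Expanding (9) shows that $v(u)$ minimizes it, with minimum

$$\Gamma=\tfrac12|v^0|^2+M\sum(|z|-M)_+-G(u). \tag{10}$$

**Lemma 5:** $E\Gamma\le C\theta^{-2}nM^{2/3}$.

**Proof.** We construct a feasible $v^*$ by processing the jumps in decreasing order of $|z|$. Start with $v^*=0$ and an empty set $S$ of frozen indices. Let $\gamma(z)=\max(|z|,M)^{-1/3}$. At the jump $(i,z)$:

1. Add $(1-\gamma(z))\operatorname{clip}(z)(P-\Pi_S)\hat h_i$ to $v^*$.
2. Freeze every $j$ with $|\langle v^*,\hat h_j\rangle|>M\gamma(z)$. If $|z|>M$, also freeze $i$.

The inner product $\langle v^*,\hat h_j\rangle$ never changes after $j$ is frozen. The thresholds do not decrease, so for an unfrozen $j$ its absolute value is at most $M\gamma(z)$ before an update, and at most $M$ afterwards. Thus $v^*$ stays in $\mathcal K$.

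The set $S(z)$ in use at size $z$ depends only on larger jumps, and the jump intensity is symmetric. Hence $v^*$ is a martingale. By (8), the variance of $\langle v^*,\hat h_j\rangle$ is at most $M^2/(\theta a)$ after the jumps larger than $a\ge M$. At the end it is at most $2M/\theta$.

By Doob's inequality, the probability that $j$ exceeds its threshold while the sizes are in $(a,2a]$, with $a\ge M$, is at most

$$\frac{M^2/(\theta a)}{M^2(2a)^{-2/3}}\le C\theta^{-1}a^{-1/3}.$$

For the sizes at most $M$, the corresponding probability is at most $C\theta^{-1}M^{-1/3}$. The expected number of jumps larger than $a$ is at most $n/a$. Summing over dyadic ranges gives $E|S(z)|\le C\theta^{-1}n\gamma(z)$. By (8),

$$E\sum_i|\Pi_{S(z)}\hat h_i|^2\le C\theta^{-2}n\gamma(z). \tag{11}$$

The martingale $v^0-v^*$ has increments of squared norm at most $\operatorname{clip}(z)^2(\gamma(z)^2+|\Pi_{S(z)}\hat h_i|^2)$. Therefore

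$$\|v^0-v^*\|^2\le C\theta^{-2}nM^{-1/3}\int\operatorname{clip}(z)^2\nu(dz)\le C\theta^{-2}nM^{2/3}.$$

For a jump with $|z|>M$, the final vector satisfies

$$M-\operatorname{sgn}(z)\langle v^*,\hat h_i\rangle\le2M\left(\gamma(z)+|\Pi_{S(z)}\hat h_i|^2\right).$$

If $i$ was already frozen, this holds because $|\Pi_{S(z)}\hat h_i|=1$. Otherwise it follows from the update, after which $i$ is frozen. By the Mecke formula and (11), the sum in (9) has mean at most

$$C\theta^{-2}nM\int_M^\infty z\cdot z^{-1/3}\,\frac{dz}{z^2}\le C\theta^{-2}nM^{2/3}.\qquad∎$$

### D. A Certificate of Optimality

For $b:W\to\mathcal B$ and $\varphi_i$ as in (3), define

$$D_i(J)=E\left[e^{\varphi_i}-\rho_i-\rho_i(\varphi_i-\ln\rho_i)\right]\ge0,$$

with both functions evaluated at $(u,J)$. The inequality $(\sqrt x-\sqrt y)^2\le x-y-y\ln(x/y)$ and $E\rho_i=1$ give

$$E|e^{\varphi_i}-\rho_i|\le D_i+2\sqrt{D_i}. \tag{12}$$

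The next lemma says that either $b$ already gives accurate ratios, or moving against $f^b$ brings it closer to the true score.

**Lemma 6:** For every measurable $b:W\to\mathcal B$,

$$\sum_i\int_{|J|\le M}D_i(J)\,\nu(dJ)\le E\langle b-s,f^b\rangle+C\theta^{-3}nM^{-1/7}.$$

**Proof.** Write $f^b=f^H+f^L$, where $f^H=v(u-tb)+tb$ and $f^L$ is the integral term in (4).

*Step 1: identities along lines.* Translating $u$ gives $E[\rho_i(u,J)\varphi_i(u,J)]=-E\varphi_i(u,-J)$ and $E[\rho_i\ln\rho_i]=\kappa_i(J)$. Suppressing $u$, we obtain $D_i(J)+D_i(-J)=\Phi_i(J)+2\kappa_i(J)$, where

$$\Phi_i(J)=E\left[e^{\varphi_i(J)}+e^{\varphi_i(-J)}-2+\varphi_i(J)+\varphi_i(-J)\right].$$

The derivative of $e^{\varphi_i(u,J)}$ in $u$ along $h_i$ is $(b_i(u+Jh_i)-b_i(u))e^{\varphi_i(u,J)}$. Integration by parts against $q$ therefore gives

$$\frac d{dJ}Ee^{\varphi_i(J)}=E\left[(b_i-s_i)e^{\varphi_i(J)}\right].$$

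Consequently $\Phi_i(0)=0$ and

$$\Phi_i'(J)=E\left[(b_i-s_i)(e^{\varphi_i(J)}-e^{\varphi_i(-J)})\right]+E\left[b_i(u+Jh_i)-b_i(u-Jh_i)\right].$$

Both terms are $O(J)$ near zero, the second by (5).

Since $\omega_i$ is decreasing, there is a positive measure $\mu_i$ on $(0,M^2]$ with $\mu_i([J,M^2])=\omega_i(J)$. It agrees with $\nu$ on $(0,M]$ and has mass at most $1/M$ elsewhere. Fubini's theorem gives $\int\Phi_i\,d\mu_i=\int_0^{M^2}\omega_i\Phi_i'\,dJ$, and Lemma 1 gives

$$\sum_i\int2\kappa_i\,d\mu_i\le m+Cn\frac{\ln M}M .$$

Apply the Mecke formula to the jumps larger than $c$ and let $c\downarrow0$. This yields

$$E\langle v^0,b\rangle=\sum_i\int_0^\infty\omega_i(J)E\left[b_i(u+Jh_i)-b_i(u-Jh_i)\right]dJ .$$

The range $J>M^2$ contributes at most $n/(\sqrt\theta M)$ in absolute value. As $D_i\ge0$, we conclude that

$$\sum_i\int_{|J|\le M}D_i\,d\nu\le m+E\langle v^0,b\rangle+E\langle b-s,f^L\rangle+\frac{Cn\ln M}{\theta M}. \tag{13}$$

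*Step 2: removing the unobserved vector $v^0$.* For $x\in W$, define

$$\Psi_u(x)=\frac{G(u)-G(u-tx)}t+\frac t2|x|^2 .$$

Since $\nabla G$ is 1-Lipschitz, $\Psi_u$ is convex. Its gradient at $b$ is $f^H$. The definition of $G$ gives

$$G(u-tb)\le\tfrac12|v^0-tb|^2+M\sum(|z|-M)_+ .$$

Together with (10), this yields

$$\langle v^0,b\rangle\le\Gamma/t+\Psi_u(b)\le\Gamma/t+\Psi_u(s)+\langle b-s,f^H\rangle .$$

Since $s=E[Pg\mid u]$, Jensen's inequality and Lemma 5 imply

$$E\langle v^0,b\rangle\le E\Psi_u(Pg)+E\langle b-s,f^H\rangle+C\theta^{-2}nM^{-1/6}. \tag{14}$$

*Step 3: bounding $E\Psi_u(Pg)$.* Write $v=v(u)$ and $T=\{j:|\langle v,\hat h_j\rangle|\ge M/2\}$. By (9) and Lemma 5, $\|v\|^2\le C\theta^{-2}nM$. By (8), $E|T|\le C\theta^{-3}n/M$.

The $g_i$ are independent, centered and bounded by one, hence 1-sub-Gaussian. Gaussian linearization gives $E\exp(|\Pi_Sg|^2/4)\le2^{|S|/2}$ for each fixed $S$. Put $\lambda=4\ln(2M)$ and $Z=\max_S(|\Pi_Sg|^2-\lambda|S|)$. Then

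$$Ee^{Z/4}\le\sum_SM^{-|S|}\le e^{n/M},$$

so $EZ\le4n/M$.

Starting from $S=T$, add an index $j$ to $S$ whenever $|\langle(P-\Pi_S)g,\hat h_j\rangle|>M^{1/6}/2$. Each addition increases $|\Pi_Sg|^2$ by at least $M^{1/3}/4$. At the end, put $g'=\Pi_Sg$ and $g''=Pg-g'$. Then

$$|g'|^2\le Z+\lambda|T|+4\lambda M^{-1/3}|g'|^2 .$$

For large $M$, it follows that $\|g'\|^2\le C\theta^{-3}n(\ln M)/M$.

By construction, $v-tg''\in\mathcal K$. Also $\langle g'',u-v\rangle=0$, because $u-v$ lies in the normal cone of $\mathcal K$ at $v$, which is contained in $\operatorname{span}\{h_j:j\in T\}$. Substituting $v-tg''$ in the maximum defining $G(u-tPg)$ gives

$$\Psi_u(Pg)\le\langle v,g\rangle+\frac t2|g'|^2 .$$

Almost everywhere, the Jacobian of $\xi\mapsto v(P\xi)$ is the orthogonal projection onto the direction space of a face of $\mathcal K$. Its trace is at least $m-|T|$. Integration by parts gives $E\langle v,g\rangle\le-m+E|T|$. Hence

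$$E\Psi_u(Pg)\le-m+C\theta^{-3}nM^{-1/6}\ln M .$$

Combining this with (13) and (14) proves the lemma. ∎

### E. Proof of Lemma 2 and Theorem 1

**Proof of Lemma 2.** Let $\alpha\in(0,1/2)$ be chosen at the end. Take $\theta\le\alpha^6$. Then take $M\ge A$ large enough for Lemma 6 and for $\theta^{-3}M^{-1/7}\le\alpha$.

We first work in the reweighted model. Since $|\varphi_i(J)|\le|J|$ and $\omega_i(J)\le1/(\pi J)$, we have $|f^b|\le Q\sqrt n$ with $Q=2M+e^{M^2}$. Set

$$\eta=\alpha/Q^2,\qquad\delta=(\eta\alpha)^2,\qquad k_*=\lceil1/(\eta\alpha)\rceil .$$

The vector $\tilde u=(u+\delta P\zeta)/(1+\delta)$ has the same law as $u$. Differentiating the convolution gives $E[s(u)\mid\tilde u]=s(\tilde u)/(1+\delta)$. Hence

$$\|s(\tilde u)-s(u)\|^2=\frac{2\delta}{1+\delta}\|s\|^2\le\delta n .$$

Let $\bar b_k(u)=E[b_k(\tilde u)\mid u]$, averaging also over the internal randomness of $b_k$. This is a deterministic map into $\mathcal B$, and

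$$\|\bar b_k-s\|\le\|b_k-s\|+\eta\alpha\sqrt n. \tag{15}$$

Given $u$, each coordinate of $\hat b$ estimates that of $\bar b_k(u)$ without bias and with variance at most $1/N$. Before clipping, $\hat\beta_i(r)$ is unbiased for $\bar b_{k,i}(u+rh_i)$. By (5), its variance is at most $(1+M^4/\delta^2)/N$ for $|r|\le M^2$. Clipping can only reduce its error.

The term $f^H$ is $t$-Lipschitz in $b$. The root mean square error in $e^{\varphi_i(J)}$ is at most $|J|e^{M^2}$ times the largest such error in $\hat\beta_i(r)$, and the factor $|J|$ cancels the singularity of $\omega_i$. Projection onto $\mathcal B$ does not increase the distance to $s$. Thus some $N=N(\alpha,M)$ ensures

$$\|b_{k+1}-s\|\le\|\bar b_k-\eta f^{\bar b_k}-s\|+\eta\alpha\sqrt n. \tag{16}$$

Put $a_k=\|\bar b_k-s\|^2/n$, so that $a_0\le1/2$ and $a_k\le4$. By (15) and (16),

$$a_{k+1}\le a_k-\frac{2\eta}nE\langle\bar b_k-s,f^{\bar b_k}\rangle+C\eta\alpha .$$

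Summing over $k<k_*$ shows that the average of $E\langle\bar b_k-s,f^{\bar b_k}\rangle$ is at most $C\alpha n$. By Lemma 6, the discrepancies $D_i'$ of $\bar b_k$ in the reweighted model satisfy $\sum_i\int_{|J|\le A}D_i'\,d\nu\le C\alpha n$ on average over $k$.

Now return to the original model. For $i\in U$, the term $E[\rho_i\varphi_i]$ equals $E[\varphi_i\,p(\xi_i+J)/p(\xi_i)]$ in both models. Hence $D_i=D_i'+\kappa_i-\kappa_i'$. For $i\notin U$ we use $\varphi_i=0$, so $D_i=\kappa_i$. By (6),

$$\sum_i\int_{|J|\le A}D_i\,d\nu\le C\alpha n .$$

By (12) and Cauchy–Schwarz, the error in Lemma 2 is at most $CA^2\sqrt\alpha$, plus the Monte Carlo error of the output. Choose $\alpha$ small and then $N$ large.

The recursion makes at most $N^{k_*+1}$ calls, a number independent of the design. Each call needs two convex quadratic programs and $O(n)$ quadratures whose integrands have Lipschitz constants independent of the design. Feasible approximate projections and fixed quadrature accuracy suffice, because their errors can be included in (16). The cost of a projection is polynomial in the input size and $\ln(2+|u|)$. The algorithm is therefore efficient. ∎

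**Proof of Theorem 1.** Put $L_a(x)=\ln(4+(x-a)^2)$. A prediction $\hat y_i=y_i-a_i$ contributes $EL_{a_i}(\xi_i)$ to the risk. Define

$$R^*=\frac1n\sum_iE\min_aE[L_a(\xi_i)\mid u].$$

The classical averaging argument [4] shows that every rule has maximum risk at least $R^*$. Indeed, draw $w$ uniformly from a ball whose radius tends to infinity. The pair $(\xi,y-Py)$ approaches an independent pair in total variation. Thus $y-Py$ acts asymptotically as independent randomization, which proves the lower bound for each truncation of $L_a$.

As the truncation level increases, the conditional risks are increasing continuous functions of $a$ on the compactified line. Their minima therefore converge to the untruncated minimum. Monotone convergence gives the bound $R^*$.

Next we reduce to finitely many actions. Comparison with $a=0$ shows that an optimal action $a_i^*(u)$ satisfies $EL_{a_i^*}(\xi_i)\le\ln9$. Hence $\Pr\{|a_i^*|>c\}\to0$ as $c\to\infty$, uniformly over designs and rows. Since $L_0(\xi_i)$ is integrable, replacing these large actions by zero has a uniformly vanishing cost. As $L_a$ is $1/2$-Lipschitz in $a$, restricting to a finite set $\mathcal A=\mathcal A(\varepsilon)$ costs at most $\varepsilon/2$.

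By Theorem 4, for each $a\in\mathcal A$ there is a continuous compactly supported $\chi_a$ such that

$$\int\Big|L_a(x)p(x)-\int\chi_a(J)p(x+J)\,dJ\Big|\,dx\le\frac{\varepsilon}{8|\mathcal A|}.$$

By (2), $\int\chi_a\rho_i\,dJ$ approximates $E[L_a(\xi_i)\mid u]$ with at most the same mean error. The functions $\chi_a$ depend only on $\varepsilon$. Lemma 2 therefore lets us replace $\rho_i$ by $\hat\rho_i$ at a further average error of $\varepsilon/(8|\mathcal A|)$.

Choose $a_i\in\mathcal A$ to minimize $\int\chi_a\hat\rho_i\,dJ$. Its regret within $\mathcal A$ is at most twice the sum of the estimation errors, hence at most $\varepsilon/2$ on average. The rule is equivariant, so its risk is at most $R^*+\varepsilon$ for every $w$. ∎

### F. Proof of Lemma 3 and Theorem 2

**Proof of Lemma 3.** Apply Lemma 4 with $\theta$ small enough that (6) gives the first claim. Work in the reweighted model.

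For $i\in U$, the other responses determine the line $u+\mathbb R h_i$. Along this line, $\langle v,\hat h_i\rangle$ is the continuous nondecreasing derivative of the coercive convex function $G$. By bisection, find a value $r_i$ whose substitution for $y_i$ makes $|\langle v,\hat h_i\rangle|\le M/2$. Subtracting an LS fit to the other responses beforehand makes this choice equivariant.

Let $\mathcal E_i^\pm$ be the event $\pm\langle v(u\pm3M\hat h_i),\hat h_i\rangle\le M/2$. Apply the Mecke formula to the terms of $\Gamma(v)$ in (9) with $2M\le|z|\le3M$. Monotonicity gives

$$E\Gamma\ge\frac{M\sqrt\theta}{12\pi}\sum_i\left(\Pr\mathcal E_i^++\Pr\mathcal E_i^-\right).$$

By Lemma 5, the sum is at most $C\theta^{-3}nM^{-1/3}$, which is below $\alpha n$ for large $M$. Outside both events, $|r_i-y_i|\le3M/\sqrt\theta$. ∎

**Proof of Theorem 2.** Insert the test point at a uniformly random position $i$. Given $X$, the index $i$ is uniform. It suffices to compare rules for fixed $X$, on average over $i$.

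Use the gain $H(r)=(\tau-\ln(1+r^2))_+$, which is supported in some $[-A_0,A_0]$. If $h_i\ne0$, define the predictive density

$$p_i(r)\propto q(u+(r-y_i)h_i).$$

It depends only on the other responses, and it describes the conditional law of $u$ on the line $u+\mathbb Rh_i$. The best equivariant gain is therefore

$$H_i^*=E\max_r(H*p_i)(r).$$

Set $H_i^*=0$ if $h_i=0$.

The averaging argument from Theorem 1 applies again. Under a uniform prior on a growing ball, the LS fit to the other responses becomes independent of $\xi$. If $h_i\neq 0$, no rule then gains more than $H_i^*+o(1)$. If $h_i=0$, then $x_i$ is outside the span of the other rows, and every rule has gain $o(1)$. By dominated convergence over $X$, the minimax test risk is at least $\tau-\frac1n\sum_iE_XH_i^*$.

Apply Lemma 3 with a small $\alpha$, and write $A=A(\alpha)$.

*Rows outside $U$.* The mass that $p_i$ gives to any interval of length $J$ is at most the total variation distance between $p_i$ and its shift by $J$. Pinsker's inequality gives $H_i^*\le\tau\sqrt{\kappa_i(J)/2}$ for $J\ge2A_0$. Averaging over $J\in[2A_0,2A_0+1]$ gives $H_i^*\le C_\tau\sqrt{\Lambda_i}$. Arbitrary predictions on these rows therefore cost at most $C_\tau\sqrt\alpha$ on average.

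*Rows in $U$.* Let $m_i$ be the mass of $p_i$ on $[r_i-A,r_i+A]$. Lemma 3 gives $\sum_{i\in U}E(1-m_i)\le\alpha n$.

Draw $r'$ uniformly from $[r_i,r_i+1]$ and substitute it for $y_i$. Run the algorithm of Lemma 2 with fresh randomness, range $A'=A+2A_0+1$ and accuracy $\alpha'$. The ratio being estimated is $p_i(r'+J)/p_i(r')$. Predict a value $r$ with $|r-r_i|\le A+A_0$ that maximizes

$$\int H(r'+J-r)\,\hat\rho_i(J)\,dJ .$$

By (2) and (5), $p_i(r+J)\ge p_i(r)/(2+2J^2)$, and integrating shows that $p_i\le1$. A prediction outside the search interval gains at most $\tau(1-m_i)$. Also $\mathbf 1\{m_i<1/2\}\le2(1-m_i)$. The conditional regret is thus at most

$$3\tau(1-m_i)+2\tau\,\mathbf 1\{m_i\ge\tfrac12\}\int_{-A'}^{A'}\left|\hat\rho_i(J)-\frac{p_i(r'+J)}{p_i(r')}\right|dJ .$$

When $m_i\ge1/2$, the same ratio bound gives $p_i\ge1/(CA^3)$ on $[r_i,r_i+1]$. On this event, the mean error with $r'$ substituted is at most $CA^3$ times the mean error with the true response. Lemma 2 controls the latter.

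The total average regret is at most

$$C_\tau\sqrt\alpha+3\tau\alpha+C\tau A^3\alpha' .$$

Choose $\alpha$ and then $\alpha'$ to make this less than $\varepsilon/2$. Since $H$ is 1-Lipschitz, maximizing over a sufficiently fine finite grid costs at most another $\varepsilon/2$. ∎

## VI. Conclusion and future work

Under independent Cauchy noise of known scale, the minimax prediction risk can be approached within any fixed additive error in polynomial time on every rational design. A conservation law shows when a candidate score is nearly optimal. Huber regression supplies the correction that makes this test usable although the noise has no mean.

The result concerns complexity, and the algorithm is not practical: our constant $C(\varepsilon)$ is enormous. The error is also additive, so the bounds are most informative when the rank of the design is proportional to $n$. Natural next questions are whether one can obtain a relative error for the excess risk, estimate $\sigma$ at the same time, and prove the same guarantee for a simple reweighting iteration.
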